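# The Easy Classes of (μ+λ) genetic algorithms with constant parameters are pairwise incomparable, even on quadratic functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A problem is easy for an evolutionary algorithm if the mean first hitting time is polynomial from every initial population, and hard if it is exponential from some initial population. This paper studies how the classification depends on the algorithm. Firstly, a quadratic pseudo-Boolean function with exponentially large weights is constructed that performs a statistical test on the algorithm optimising it. Then the test is applied to mutation-only algorithms with polynomial population sizes and mutation rates of order $1/n$. One more parent, one more offspring or an inverse-polynomial change of the rate can turn an easy problem into a hard one, and conversely. Finally, elitist $(\mu+\lambda)$ genetic algorithms with constant $\mu$, $\lambda$, constant probability of uniform crossover and mutation rate $c/n$ are considered. Each has a quadratic problem that is easy for it and hard for all the others. More generally, a bounded set of parameter settings is the easy side of an easy/hard division by some quadratic problem if and only if both the set and its complement are countable unions of closed sets.

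**Key words:** algorithm analysis, drift analysis, evolutionary computation, problem classification, quadratic functions

## 1. Introduction

He and Yao (2004) divided problems into an Easy Class and a Hard Class for a given evolutionary algorithm (EA), and characterised both by distance functions. Their classification refers to one algorithm at a time. If it describes a property of problems, then similar algorithms should have similar Easy Classes, at least on simple fitness functions.

Separations are known for individual parameters. They concern the mutation rate (Jansen and Wegener, 2000; Doerr et al., 2013; Lengler, 2020), the number of offspring (Jansen et al., 2005), the number of parents (Storch, 2008; Witt, 2008; Lengler and Zou, 2021) and the use of crossover (Storch and Wegener, 2004; Richter et al., 2008). Kelley (2026) showed that the optimal rate of the $(1+1)$ EA can be close to $c/n$ for any $c\ge1$. He et al. (2015) showed that the easiest function for one EA can be the hardest for another, specially designed one. They noted that their constructions do not apply to prescribed classes such as quadratic functions, which contain both easy and hard problems for the $(1+1)$ EA (Wegener and Witt, 2005).

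This paper treats all four parameters of the standard elitist genetic algorithm (GA) together. For constant parameters, no two Easy Classes are nested. Moreover, a bounded set of parameter settings can be exactly the set for which a problem is easy, all other settings being hard, unless continuity alone rules this out (Theorem 3). All the problems constructed are quadratic, and the polynomial upper bounds hold from every initial population. The latter means that the slower algorithm cannot simply be led into a trap.

The construction borrows several ideas: long paths (Horn et al., 1994), paths with repeated branching points (Jansen et al., 2005), the simulation of circuits by local search (see Schäffer and Yannakakis, 1991) and the reduction of products to quadratic penalties (Rosenberg, 1975). The new ingredient is that the search point counts the branches which the algorithm has taken. These counts are shown to determine all four parameters.

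Section 2 defines the algorithms and Section 3 constructs the test. Section 4 applies it to mutation-only EAs, and Section 5 gives the general classification. Section 6 discusses the results. The proofs are in the appendix.

## 2. Mathematical model of the algorithms

A *problem* is a sequence of functions $f:\{0,1\}^n\to\mathbb R$ to be maximised, one for each large $n$. It is *quadratic* if each $f$ is a polynomial of degree at most two whose coefficients are integers of $O(n)$ bits. Up to an additive constant, such a function is an instance of weighted MAX-2-SAT.

The GA with setting $A=(\mu,\lambda,\chi,c)$ keeps a population $\xi_t$ of $\mu$ strings. In each generation it creates $\lambda$ offspring independently and then selects.

**Recombination:** With probability $\chi$, choose two parents independently and uniformly from $\xi_t$ and apply uniform crossover. Otherwise copy one uniformly chosen parent.

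**Mutation:** Flip each bit of the result independently with probability $p=c/n$.

**Selection:** The best $\mu$ of the parents and offspring form $\xi_{t+1}$.

Ties are broken uniformly at random, although the constructions work for any rule. If $\mu=1$, crossover has no effect and we put $\chi=0$. The case $\chi=0$ is the $(\mu+\lambda)$ EA.

Let $\tau$ be the first $t$ such that $\xi_t$ contains an optimum, and let $E_n(A)=\max_{\xi_0}\mathbf E[\tau\mid\xi_0]$. A problem is **easy** for $A$ if $E_n(A)=n^{O(1)}$, and **hard** if $E_n(A)\ge2^{\Omega(n)}$. The implied constants may depend on $A$.

In Sections 3 and 4 the parameters may depend on $n$. Fix $a\ge0$. A GA is *regular* if $c=\Theta(1)$ and either $\mu,\lambda$ are bounded, or $\chi=0$ and $\mu,\lambda\le n^a$. We write $O^*(x)$ for $O(xn^{b})$, where the exponent $b$ depends only on $a$.

LEMMA 1 (He and Yao, 2004). *Let $V\ge0$ vanish exactly on a target set of populations. If $\mathbf E[V(\xi_t)-V(\xi_{t+1})\mid\xi_t]\ge c_{low}>0$ outside this set, then its mean first hitting time is at most $V(\xi_0)/c_{low}$.*

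An offspring equals a given string at Hamming distance $d$ from a best individual with probability at least $\mu^{-2}p^d(1-p)^n$. So Lemma 1 gives two estimates for regular GAs.

**Progress.** Suppose that the strings are divided into levels ordered by fitness, and that a higher level is always available within a constant distance $d$. Then the best individual gains $\ell$ levels in mean time $O(\ell\mu^2n^d)$.

**Takeover.** Once one individual has fitness at least $F$, all individuals do after mean time $O(\mu^3)$.

## 3. A quadratic problem that tests the algorithm

### 3.1. *The signature of an algorithm*

The following chain describes how a new best string spreads through a population. Let $0<q\le1$ and $0\le\eta\le1/2$. Start from $i_0=1$, write $h_t=i_t/\mu$, and let

$$i_{t+1}=\min\{\mu,\ i_t+\mathrm{Bin}(\lambda,q\pi(h_t))\},\qquad \pi(h)=(1-\chi)h+\chi h^2+2\chi\eta h(1-h).\tag{1}$$

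Define

$$M=\frac{\lambda-1}2+\mathbf E\sum_{t\ge0}\lambda\big[(1-\chi)(1-h_t)+\chi(1-h_t)^2\big],\qquad R=\mathbf E\sum_{t\ge0}2\lambda\chi h_t(1-h_t).$$

If $\chi=0$ or $\eta=1/2$, then $\pi(h)=h$ and

$$M+\frac R2=H(\mu,\lambda,q):=\frac{\lambda-1}2+\mathbf E\sum_{t\ge0}\lambda(1-h_t).\tag{2}$$

LEMMA 2.

1. *$M$ and $R$ are quotients of polynomials in $(\chi,q,\eta)$, of degree at most $\lambda\mu$ in each of $q$ and $\eta$, with denominator between $(q/\mu^2)^\mu$ and $1$. Moreover $0\le R\le\lambda\mu^3/q$ and*
$$(\lambda-1)/2+\lfloor\mu/2\rfloor/4\le M\le\lambda+\lambda\mu^3/q.$$
2. *If $\mu\le\mu'$, $\lambda\le\lambda'$ and $(\mu,\lambda)\ne(\mu',\lambda')$, then $H(\mu',\lambda',q)-H(\mu,\lambda,q)\ge1/(2\mu'^2)$.*
3. *Different pairs $(\mu,\lambda)$ give different rational functions $H(\mu,\lambda,\cdot)$.*

A *race type* is a pair $(D,\kappa)$ with an integer $D\ge3$ and $\kappa\in\{0,1\}$. For a GA $A$ put

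$$q=(1-p)^n,\qquad \rho=\frac p{1-p},\qquad \alpha=p^D(1-p)^{n-D},\qquad \eta=(2(1-p))^{-D},$$

$$\psi_A(D,\kappa)=p+p\alpha\,(M+\eta\rho^{-\kappa}R).\tag{3}$$

Up to a small error, this will be the probability that $A$ takes the better branch at a fork. Given a list of $r$ race types, the vector $\psi_A$ of these values is the *signature* of $A$. Signatures are compared in the maximum norm.

### 3.2. *The test*

Fix an even constant $k$ that is large in terms of $a$. Let $\delta=n^{-7k/2}$, and let $N$ be the least power of two with $N\ge n^3/\delta^2$. A *test* consists of

- race types $(D_j,\kappa_j)$, $j=1,\dots,r$, independent of $n$, with $D_j\ge3k$;
- *targets* $\theta_0,\dots,\theta_{N-1}\in[0,1]^r$, some of which may be absent, whose coordinates have $O(\log n)$ bits and are computed from the index by a circuit of size $o(n)$;
- a bit $\varphi^*$.

Let $m=\lfloor\varepsilon n\rfloor$ for a small constant $\varepsilon>0$. A *state* $\sigma=(s,w,\varphi)$ consists of a counter $0\le s<2^m$, a vector $w\in\{0,\dots,2N-1\}^r$ and a flag $\varphi\in\{0,1\}$. It is *halting* if $s=2^m-1$, or if $s$ is a positive multiple of $2N$ and $\varphi=\varphi^*$.

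For $b\in\{0,1\}^r$, the state $\mathrm{next}(\sigma,b)$ is $\sigma$ itself if $\sigma$ is halting. Otherwise let $l=s\bmod2N$, increase $s$ by one, and proceed as follows.

- If $l=0$, set $w=b$ and $\varphi=0$.
- If $0<l<N$, add $b$ to $w$ modulo $2N$.
- If $l\ge N$, the target $\theta_{l-N}$ is present and $\|w/N-\theta_{l-N}\|\le2\delta$, set $\varphi=1$.

Thus each *period* of $2N$ steps collects $N$ samples and then compares their mean with every target.

### 3.3. *Three tapes*

By Spielman (1996), there is a constant $\gamma\in(0,1]$ with the following property. For every $\ell$, some circuit Enc of size $O(\ell)$ maps distinct $\ell$-bit strings to strings that differ in at least $\gamma\ell$ places. Put $\Delta=\lfloor\gamma m/2\rfloor$.

The *transcript* of $(\sigma,b)$ is the following sequence of $T=O(m)$ bits, called cells.

1. The bits of $\sigma$. These are the *input cells*.
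2. For each $j=1,\dots,r$: first $4\Delta$ zeros, then the *race cell* $b_j$, then $4\Delta$ cells that each copy the preceding cell.
3. The gate values, in topological order, of a circuit with fan-in and fan-out at most two. It reads $\sigma$ and the last copy of each $b_j$. It computes $\mathrm{Enc}(\sigma,b)$, the state $\mathrm{next}(\sigma,b)$ (in the *output cells*), and a bit saying whether that state is halting.
4. A chain of $\Delta+1$ copies of the halting bit.

Take three tapes of $T$ cells each, arranged in a cycle. Each cell has two Boolean variables, meaning "holds 0" and "holds 1". The cell is *blank* if both are false, and *filled* otherwise. A configuration $x\in\{0,1\}^{6T}$ is *valid* if it satisfies these constraints.

- **(C1)** No cell holds both values, and the predecessor of a filled cell on the same tape is filled.
- **(C2)** A filled cell other than an input or race cell has the value prescribed by its constant, copy or gate rule.
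- **(C3)** An output cell of a tape and the corresponding input cell of the following tape agree if both are filled.
- **(C4)** Some tape is full (its last cell is filled), and some tape is empty (its first cell is blank).

Each constraint involves at most six cells, and each cell occurs in a bounded number of constraints.

In a valid configuration every tape holds a prefix of a transcript. Exactly one tape is full and followed by a tape that is not full. This is the *current* tape, and its output $(s,w,\varphi)$ is the current state. The other two are the *previous* and the *next* tape, and one of them is empty. The configuration is *terminal* if its current state is halting.

Let $t^-$ and $t$ be the numbers of filled cells on the previous and the next tape. Let $\nu$ be the number of race cells on the next tape that hold 1. For a non-terminal configuration define

$$\mathrm{level}(x)=(r+2)Ts+(T-t^-)+t+T\nu,\qquad g(x)=2^{6T}\,\mathrm{level}(x)+\mathrm{bin}(x),$$

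where $\mathrm{bin}(x)$ is $x$ read as a binary number. All terminal configurations receive the larger value $g=2^{6T+m}(r+2)T$.

### 3.4. *The fitness function*

For every set of at least two variables whose cells lie in a common constraint, introduce one auxiliary variable for their product. Define it as the AND of a smaller product (or a variable) and a variable. For every race cell with $\kappa_j=1$, introduce the OR of its two variables. Finally, introduce a mode variable $z$.

Each variable is represented by a *block* of bits of the string, and its value is read from the first bit of the block. Blocks have $k$ bits, with three exceptions.

- An OR variable has one bit.
- In the $j$-th race cell, "holds 0" has $D_j-\kappa_j-k$ bits and "holds 1" has one bit more.
- The variable $z$ has $d_0+5$ bits. Here the constant $d_0$ bounds the total size of the blocks of any cell and of all auxiliary variables depending on it.

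For small $\varepsilon$ the blocks fit into $n$ bits.

The polynomial $xx'-2x\zeta-2x'\zeta+3\zeta$ is zero if $\zeta=xx'$ and positive otherwise. Complementing its arguments gives a penalty for OR. Define three quantities.

- $P_1$ is the number of bits in the block of $z$ that differ from its first bit.
- $P_2$ is the corresponding count for all other blocks, plus the number of ones among the unused bits, plus all AND and OR penalties.
- $P_3=(6T+2)\,z\cdot\mathrm{viol}+(1-z)(1+\mathrm{dist}(x,x^*))$.

Here viol is the number of violated constraints, written as an affine function of the variables and their products, and dist is Hamming distance. The valid configuration $x^*$ has the transcript of $((0,0,0),0)$ on its current tape and exactly the input cells filled on its next tape. The fitness function is

$$f=g-\Gamma\,(n^6P_1+n^3P_2+P_3),\tag{4}$$

where $g$ is extended to all strings as in the proof of Lemma 3, and $\Gamma=1+2\max|g|$.

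A string is *valid* if $P_1=P_2=P_3=0$. Valid strings correspond one-to-one to valid configurations. Let $X^*$ be the string with $P_1=P_2=0$, $z=0$ and $x=x^*$. A string is *proper* if it is valid or equal to $X^*$.

LEMMA 3.

1. *The problem (4) is quadratic. Valid strings are fitter than $X^*$, which is fitter than all improper strings. The optima are the terminal valid strings, and $f$ is injective on the other proper strings.*
2. *From every invalid string, flipping at most $d_0+5$ bits decreases $(P_1,P_2,P_3)$ lexicographically. If the string is improper and its $z$-block is zero, at most $d_0$ bits outside that block suffice.*
3. *Every valid non-terminal string has, within distance $d_0$, a valid string that is terminal or has a higher level.*

### 3.5. *Behaviour of a regular GA*

A population is *uniform* if all its individuals are equal. An *excursion* starts at a uniform proper population and ends at the next generation in which the population is uniform or contains an optimum. It is *short* if every valid offspring created during it differs from the starting string in at most $\Delta$ cells, and *long* otherwise.

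LEMMA 4. *The following hold for a regular GA.*

1. *For some $W=O^*(1)$, any population of proper strings becomes uniform or acquires an optimum within $W$ generations with probability at least $1/2$.*
2. *An excursion is short with probability $1-2^{-\Omega(n)}$.*
3. *Let $X$ be valid and non-terminal, with current state $\sigma$. Let $X'$ be valid, at least as fit, and different from $X$ in at most $\Delta$ cells. Then either $X'$ has the same current tape with the same content, or its current tape is the next tape of $X$ and holds the transcript of $(\sigma,b)$. In the second case, $b$ is already written in the race cells of that tape in $X$.*

While excursions are short, the run therefore splits into *rounds*, one for each current state. Within a round, let $t$ refer to the latest uniform population, and let $t_j$ be the position of the $j$-th race cell. *Race $j$* starts when first $t\ge t_j-2\Delta$ and ends when first $t\ge t_j+\Delta$. Its *outcome* is the value in the race cell at the end.

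LEMMA 5. *Let $A$ be regular, and condition on any history up to the start of race $j$ in which all excursions are short. With probability $1-2^{-\Omega(n)}$ the race ends without a long excursion. It does so with outcome 1 with probability*

$$\psi_A(D_j,\kappa_j)+O^*(n^{-4k}).$$

*Short excursions do not change the outcome later in the round.*

Say that $A$ *matches* the test if, for all large $n$, $\psi_A$ is within $\delta$ of some target. Say that it *misses* the test if, for all large $n$, $\psi_A$ is more than $3\delta$ from every target.

THEOREM 1. *If $\varphi^*=1$, the problem (4) is easy for every regular GA that matches the test and hard for every regular GA that misses it. If $\varphi^*=0$, the conclusions are exchanged. In the hard case, if $\mu$ and $\lambda$ are bounded, the mean first hitting time from a uniformly random population is also at least $2^{\Omega(n)}$.*

## 4. Separations for selected evolutionary algorithms

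Without crossover, one race and one target suffice, and the populations may grow with $n$.

THEOREM 2. *Consider a $(\mu+\lambda)$ EA and a $(\mu'+\lambda')$ EA with polynomially bounded sizes and mutation rates $p,p'=\Theta(1/n)$. Suppose that, for some constant $a$ and each large $n$, one of the following holds:*

1. *$|p-p'|\ge n^{-a}$;*
2. *$p=p'$, $\mu\le\mu'$, $\lambda\le\lambda'$ and $(\mu,\lambda)\ne(\mu',\lambda')$.*

*Then each of the two algorithms has a quadratic problem that is easy for it and hard for the other.*

In particular, the $(1+1)$ EA and the $(n+n)$ EA analysed by He and Yao have incomparable Easy Classes. So do the $(n+n)$ EA and the $((n+1)+n)$ EA.

If a variable on which $f$ does not depend is added, the standard $(1+1)$ EA mutates the original $n$ bits with rate $1/(n+1)$. So the first case of Theorem 2 gives the following.

COROLLARY 1. *There is a quadratic problem that is easy for the standard $(1+1)$ EA and becomes hard when one irrelevant variable is added.*

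## 5. Genetic algorithms in general: The possible classifications

Let $\mathcal A$ be the space of constant settings $(\mu,\lambda,\chi,c)$, where $\mu,\lambda\in\mathbb N$, $\chi\in[0,1]$, $c>0$, and $\chi=0$ if $\mu=1$. The distance between two settings is $|\chi-\chi'|+|c-c'|$ if $(\mu,\lambda)=(\mu',\lambda')$, and infinite otherwise. A set is *bounded* if it lies in a box

$$\mathcal K=\{A\in\mathcal A:\ \mu,\lambda\le L_0,\ 1/L_0\le c\le L_0\}.$$

### 5.1. *The signature determines the setting*

LEMMA 6. *For every box $\mathcal K$ there is an integer $L$ with the following property. Let $k\ge8L^2+4$, and use the race types $(5k,0)$ and $(3k+j,\kappa)$ for $0\le j\le2L^2$ and $\kappa\in\{0,1\}$. Then for every $B\in\mathcal A$ and all large $n$ (depending on $B$), every $A\in\mathcal K$ with $\|\psi_A-\psi_B\|\le4\delta$ is within distance $1/n$ of $B$.*

The first race measures the mutation rate. The others measure $M$ and $R$ at several small values of $\eta$. These measurements determine $M$ and $R$ at $\eta=1/2$, where the effect of crossover separates from that of the population sizes.

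### 5.2. *A sufficient and necessary condition*

THEOREM 3. *Let $S\subseteq\mathcal A$, and suppose that $S$ or its complement is bounded. The following are equivalent.*

1. *Some problem is easy for every GA in $S$ and hard for every GA in $\mathcal A\setminus S$.*
2. *Some quadratic problem has this property.*
3. *Both $S$ and $\mathcal A\setminus S$ are countable unions of closed sets.*

*In statement 2 one may also require that every GA outside $S$ has mean first hitting time at least $2^{\Omega(n)}$ from a uniformly random population.*

Condition 3 holds for all closed sets, all open sets and their finite Boolean combinations. Single points give the following case.

COROLLARY 2. *For every $A\in\mathcal A$ there is a quadratic problem that is easy for $A$ and hard for all other members of $\mathcal A$. There is also one that is hard for $A$ and easy for all other members. Hence, for $A,B\in\mathcal A$, the Easy Class of $A$ is contained in that of $B$ only if $A=B$.*

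## 6. Conclusions and discussions

Among elitist GAs with constant parameters, the class of easy quadratic problems identifies the algorithm. He and Yao (2004) showed that a problem is easy exactly when it has a polynomially bounded distance function with drift at least a positive constant. By Corollary 2, such a function may exist for all these GAs but one. Any theorem that transfers drift bounds between them therefore needs a stronger assumption on the problem than degree two.

The results have limits. The weights are exponentially large, and the polynomial bounds have a high degree that depends on the algorithms to be separated. For a general set $S$, the sequence of functions is not claimed to be computable. From a random population, exponential time is proved only with constant probability, which suffices for the mean. Growing populations are covered only without crossover, and non-elitist selection is not covered.

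## Appendix

**Proof of Lemma 2.**

(1) The expected remaining sums from the states $i=1,\dots,\mu-1$ solve a triangular linear system. Its entries have degree at most $\lambda$ in each of $q$ and $\eta$, and its right side does not involve $q$ or $\eta$. Its determinant is $\prod_{i<\mu}(1-(1-q\pi(i/\mu))^\lambda)$. Since $\pi(h)\ge h^2$, each factor is at least $q/\mu^2$. Cramer's rule gives the first claim.

The mean absorption time is at most $\mu^3/q$, which gives the upper bounds. At least $\lfloor\mu/2\rfloor$ binomial trials are made while $h_t\le1/2$, and each contributes at least $1/4$ to $M$. This gives the lower bound.

(2) Firstly, increase $\mu$ to $\mu'$ and keep $\lambda$. Using common uniform variables for the trials, we have $i'_t\le i_t$ while $i_t<\mu$. Hence $h'_t\le h_t$ for all $t$. The term $t=0$ in (2) increases by $\lambda(1/\mu-1/\mu')\ge1/\mu'^2$.

Secondly, increase $\lambda$ to $\lambda'$ and keep $\mu$. Let $V(i)$ be the expected sum in (2) for $\lambda$, started from $i$, with $V(i)=0$ for $i\ge\mu$. We show that $V$ is convex. It is the limit of $V_0=0$ and

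$$V_{j+1}(i)=\lambda(1-i/\mu)+\mathbf E\,V_j(i+\mathrm{Bin}(\lambda,qi/\mu)),\qquad1\le i\le\mu,$$

each extended by zero. For $2\le i<\mu$, let $Y,Z,Z'$ be multinomial counts in $\lambda$ trials with probabilities $q(i-1)/\mu$, $q/\mu$ and $q/\mu$. The second difference of $V_{j+1}$ at $i$ is the mean of

$$V_j(i+1+Y+Z+Z')-V_j(i+Y+Z)-V_j(i+Y+Z')+V_j(i-1+Y).$$

This is non-negative if $V_j$ is convex. At $i=\mu$ the second difference is $V_{j+1}(\mu-1)\ge0$. So $V$ is convex by induction.

It follows that $\ell\mapsto V(i)-\mathbf E\,V(i+\mathrm{Bin}(\ell,qi/\mu))$ is concave. It equals $0$ at $\ell=0$ and $\lambda(1-i/\mu)$ at $\ell=\lambda$. Hence the drift of $V$ in the chain for $\lambda'$ is at most $\lambda'(1-i/\mu)$. Summing until absorption shows that the expected sum for $\lambda'$ is at least $V(1)$. So $H$ increases by at least $(\lambda'-\lambda)/2$.

(3) As $q\to0$, the chain visits each $i<\mu$ with probability tending to one, and stays there for a mean of $(1+o(1))\mu/(\lambda qi)$ steps. So $qH\to\sum_{i<\mu}(\mu-i)/i$, which is strictly increasing in $\mu$. Thus the function determines $\mu$, and part 2 then determines $\lambda$. ∎

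**Proof of Lemma 3.**

(1) The twelve variables in (C4) determine the current tape and whether the configuration is terminal. For each assignment to them, $g$ is affine in $x$. (Use the zero function for assignments that occur in no valid configuration.) The indicator of an assignment is affine in these variables and their products. The sum of the indicators times the affine functions is a quadratic extension of $g$ to all strings. The penalties are quadratic too, and all coefficients have $O(n)$ bits.

We have $P_1=O(1)$, $P_2=O(n)$ and $|P_3|=O(n^2)$. So for large $n$, $f$ ranks strings first by $(P_1,P_2,P_3)$ in lexicographic order and then by $g$. If $P_1=P_2=0$, then $P_3$ is $0$ on valid strings, $1$ on $X^*$ and at least $2$ otherwise. The remaining claims follow from the definition of $g$.

(2) If $P_1>0$, flip a disagreeing bit of the $z$-block.

Let $P_1=0<P_2$. If there is a disagreeing bit or an unused one-bit, flip it. Otherwise some auxiliary variable has a positive penalty. Correct its block, and then recompute in order the blocks of the variables depending on it. Their penalties become zero, and no other penalty changes.

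Let $P_1=P_2=0$. If $z=0$ and $x\ne x^*$, change one variable towards $x^*$, together with its auxiliary variables. If the string is $X^*$, or if $z=1$ and $x$ is invalid, flip the $z$-block.

(3) If the previous tape is not empty, blank its last filled cell. Otherwise fill the first blank cell of the next tape, according to (C3) for an input cell, arbitrarily for a race cell, and according to (C2) for any other cell. The result is valid. Either $(T-t^-)+t+T\nu$ increases, or the next tape becomes current with counter $s+1$. Since $0\le(T-t^-)+t+T\nu<(r+2)T$, the claim follows. ∎

**Proof of Lemma 4.**

When all parents are proper, improper offspring are discarded. Call a block *large* if it has at least $k$ bits. Only the OR blocks are not large, and in a proper string they are determined by the others.

(1) If there is no optimum, the best string is unique. For bounded $\mu$ and $\lambda$, with constant probability all offspring of the next $\mu$ generations are copies of it. So a constant $W$ suffices.

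For $\chi=0$, take $W=O(\mu^3)$ such that takeover occurs within $W$ generations with probability at least $3/4$. With probability $1-O^*(n^{-k})$, no mutation in this time flips a whole large block. Then every proper offspring equals its parent, so takeover makes the population uniform.

(2) By part 1, the excursion lasts more than $nW$ generations with probability at most $2^{-n}$.

Suppose that no mutation during the excursion flips the whole of a given large block. By induction, every proper offspring has the initial value in this block: its parents have that value, at least one bit is not flipped, and its block is constant. So every changed cell requires a mutation that flips one of its blocks entirely.

In $nW$ generations there are at most $n^2W\lambda$ pairs of an offspring and a large block. Each is flipped entirely with probability at most $p^k$, independently of the others. For large $k$ we have $n^2W\lambda p^k\le1$. So the probability of at least $\Delta$ such flips is at most $1/\Delta!$.

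(3) A prefix of at least $T-\Delta$ cells contains the codeword and the output cells. Two such prefixes that differ in at most $\Delta$ cells therefore belong to the same transcript. This applies to the current tape of $X$ and its content in $X'$. If that tape is current in $X'$, we are done.

Suppose that the next tape of $X$ is current in $X'$. By (C3) its input is $\sigma$. It has at least $T-\Delta$ filled cells in $X$, so it carries the same transcript there.

Suppose finally that the previous tape of $X$ is current in $X'$. By (C3), its output $\sigma^-$ satisfies $\mathrm{next}(\sigma^-,b)=\sigma$ for some $b$. Since $\sigma$ is not halting, neither is $\sigma^-$, and its counter is smaller by one. Then $X'$ is less fit than $X$, a contradiction. ∎

**Proof of Lemma 5.**

Write $(D,\kappa)=(D_j,\kappa_j)$, and recall that $D\ge3k$.

*The outcome is final.* The level of successive uniform populations does not decrease. So within a round, $t$ can decrease only when a race cell changes from 0 to 1. A change of the $j'$-th race cell changes all its filled copies. In a short excursion this requires $t<t_{j'}+\Delta$, and a change from 0 to 1 leaves $t\ge t_{j'}$. Hence, after race $j$ has ended, $t$ stays at least $t_j+\Delta$ and the race cell does not change.

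*The fork.* At the start of the race $t<t_j-\Delta$. Until its end, uniform populations satisfy $t_j-2\Delta\le t<t_j+\Delta$. Consider a valid string within $\Delta$ cells of one of them. The current and next tapes are still non-empty, and the next tape is not full. By (C4), the previous tape is empty and the current tape is full. Its content, the input cells of the next tape and the earlier race cells are all unchanged. So the string belongs to the *fork*, which consists of

- the *trunk*, with $t_j-3\Delta\le t<t_j$, whose last point we call $y$;
- the *$u$-branch* of points $u_i$, with $t=t_j+i$, $0\le i<2\Delta$, and 0 in the race cell;
- the *$v$-branch* of the corresponding points $v_i$ with 1 in the race cell.

Fitness increases along the trunk, then along the $u$-branch, then along the $v$-branch.

Filling a cell in this range switches on its variable, the product with the true variable of its predecessor and, for the race cell, the OR variable if there is one. Consecutive points of the trunk or of a branch thus differ in $2k$ bits. Regard strings as sets of one-bits. All trunk points are subsets of $y$, and there are disjoint unions

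$$u_i=y\cup Q\cup U_i,\qquad v_i=y\cup Q\cup V_i,$$

$$|Q|=\kappa,\qquad |U_i|=D-\kappa+2ki,\qquad |V_i|=|U_i|+1.$$

The sets $U_i$ increase with $i$, as do the sets $V_i$, and no $U_i$ meets any $V_{i'}$.

We analyse the process that discards all offspring outside the fork. By the progress and takeover estimates, its race has polynomial mean duration. By Lemma 4(2), with probability $1-2^{-\Omega(n)}$ there is no long excursion in this time, and then the process agrees with the real one. Its outcome is 1 exactly when a point of the $v$-branch is created before the race ends.

Counting the bits that must be flipped gives three facts about a single offspring.

- **(a)** If its parents are in the trunk, it lies in the $u$-branch with some probability $\beta=O(n^{-D})$, and in the $v$-branch with probability exactly $\rho\beta$. If the population is uniform at $y$, then $\beta=\alpha(1+O(n^{-k}))$.
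- **(b)** If no parent is in the $v$-branch, it lies in that branch with probability $O(n^{-D})$. It equals some $v_i$ with $i\ge1$ with probability $O(n^{-D-k})$.
- **(c)** If its parents are in the $u$-branch, it lies in the $v$-branch with probability $O(n^{1-2D})$.

*The first generation with a branch offspring.* Up to this generation, the population is not uniform at $y$ for a mean of $O^*(n^{2k})$ generations. By (a), the parents of this generation all equal $y$ with probability $1-O^*(n^{2k-D})$. Given its parent population, it contains an offspring in the $v$-branch with probability

$$\frac{1-(1-\rho\beta)^\lambda}{1-(1-(1+\rho)\beta)^\lambda}=p\Big(1+\frac{\lambda-1}2\beta\Big)+O^*(n^{-2D}),$$

where $\beta$ is averaged over the choice of parents and we used $\rho/(1+\rho)=p$. So this generation contributes

$$p+p\alpha\,\frac{\lambda-1}2+O^*(n^{-D-k})\tag{5}$$

to the probability of outcome 1.

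Call the generation *typical* if all its parents are $y$ and it has exactly one branch offspring, namely $u_0$. This has probability $1-p+O^*(n^{-k})$. So the probability that it is atypical and contains no offspring in the $v$-branch is $O^*(n^{-k})$.

*Later generations.* Consider any population that meets the $u$-branch but not the $v$-branch. Until a point of the $v$-branch appears, the trunk survives for a mean of $O^*(1)$ generations, and the race continues for a mean of $O^*(n^{2k})$. By (b) and (c), the probability of outcome 1 from such a population is

$$O^*(n^{-D})+O^*(n^{2k-2D})=O^*(n^{-D}).\tag{6}$$

If the trunk has already disappeared, only the second term remains, and it is $O^*(n^{-D-k})$. By (6), the atypical case contributes $O^*(n^{-D-k})$.

After a typical generation there are $\mu-1$ copies of $y$ and one copy of $u_0$. Call a branch offspring a *disturbance* unless it equals $u_0$ and has $u_0$ as a parent. While the population consists of copies of $y$ and $u_0$, a generation contains a disturbance with probability $O^*(n^{-k})$.

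After crossover of $y$ with $u_0$ and mutation, the $D$ bits on which they differ are uniformly distributed. The result is therefore $u_0$ with probability $2^{-D}(1-p)^{n-D}=q\eta$. It is $v_0$ with probability

$$2^{-D}p^{D-\kappa+1}(1-p)^{n-2D+\kappa-1}=\rho\alpha\cdot\eta\rho^{-\kappa}.$$

Until the first disturbance, the number of copies of $u_0$ thus follows the chain (1). When their fraction is $h$, a generation produces a point of the $v$-branch with probability

$$\lambda\rho\alpha\big[(1-\chi)(1-h)+\chi(1-h)^2+2\chi h(1-h)\eta\rho^{-\kappa}\big]+O^*(n^{-D-k}).$$

Sum this over the generations up to the first disturbance or the extinction of $y$. The chain (1) has mean absorption time $O^*(1)$ from every state. So a disturbance comes first with probability $O^*(n^{-k})$, and extending the sum to the whole chain changes it by $O^*(n^{-D-k})$. By (6), the run after a disturbance without a point of the $v$-branch, or after extinction, also contributes $O^*(n^{-D-k})$.

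The typical case therefore contributes

$$(1-p)\rho\alpha\Big(M-\frac{\lambda-1}2+\eta\rho^{-\kappa}R\Big)+O^*(n^{-D-k}).\tag{7}$$

Since $(1-p)\rho=p$, the sum of (5) and (7) is (3), with error $O^*(n^{-4k})$. ∎

**Proof of Theorem 1.**

While excursions are short, Lemmas 4(3) and 5 show that the current state evolves by $\sigma\mapsto\mathrm{next}(\sigma,b)$, where $b$ lists the outcomes of the round. An optimum appears only when this sequence reaches a halting state. After a long excursion or an optimum, complete the sequence of outcomes by independent bits with means $\psi_A(D_j,\kappa_j)$.

For large $k$, every outcome has conditional mean within $\delta/4$ of its coordinate of $\psi_A$. By the Azuma–Hoeffding inequality, the counts of a period satisfy $\|w/N-\psi_A\|\le\delta$, except with probability

$$2r\exp(-N\delta^2/8)=2^{-\Omega(n)}.$$

This also holds if the first outcome vector of the period is fixed, as it is in $x^*$. Apart from this exception, the period ends with $\varphi=1$ if $A$ matches the test, and with $\varphi=0$ if $A$ misses it.

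**Case 1: this value equals $\varphi^*$.** Start from any population. The triple $(P_1,P_2,P_3)$ takes $O(n^3)$ values. By Lemmas 3(2) and 4(1), and the progress and takeover estimates, an optimum or a uniform valid population is reached in polynomial mean time.

By Lemma 3(3), in further polynomial mean time either an optimum appears or the counter of the best individual advances by $4N+2$. With short excursions, the latter includes a complete period. That period ends in a halting state, except with probability $2^{-\Omega(n)}$.

By Markov's inequality and Lemma 4(2), an optimum is thus found within a polynomial number of generations with probability at least $1/2$. This holds from every population, so $E_n(A)$ is polynomial.

**Case 2: this value differs from $\varphi^*$.** Start from the uniform population at $X^*$. A valid string within $\Delta$ cells of $x^*$ has current state $(1,0,0)$ and lies before the start of the first race.

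Let $\varepsilon'>0$ be small. The first $2^{\varepsilon'n}$ generations contain at most that many excursions and rounds, so the counter stays below $2^m-1$ while excursions are short. By a union bound, with probability $1-o(1)$ all these excursions are short and no period ends in a halting state. So the mean first hitting time is at least $2^{\Omega(n)}$.

Now let $\mu,\lambda$ be bounded and let the initial population be uniformly random. With the constant probability $2^{-(d_0+5)\mu}$, all its $z$-blocks are zero. Offspring with a non-constant $z$-block are then discarded. So the $z$-blocks remain zero until some mutation flips an entire $z$-block.

By Lemma 3(2), in mean time $O(n^{d_0+3})$ either such a mutation occurs or the population becomes uniform at $X^*$. The former comes first with probability $O(n^{d_0+3}p^{d_0+5})=o(1)$. So the uniform population at $X^*$ is reached with constant probability, and the lower bound follows. ∎

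**Proof of Theorem 2.**

Increase $a$ so that all four sizes are at most $n^a$, and use the single race type $(3k,0)$. For $\chi=0$, equation (3) reads $\psi=p+p\alpha H(\mu,\lambda,q)$, with $H=O^*(1)$ and $\alpha=\Theta(n^{-3k})$.

In the first case, the two signatures differ by at least $n^{-a}-O^*(n^{-3k})$. In the second case, they differ by $\Omega(n^{-3k-1-2a})$ by Lemma 2(2). For large $k$, both differences exceed $4\delta$.

Take as the only target the first signature, rounded to within $\delta$. The first algorithm matches this test and the second misses it. Apply Theorem 1 with $\varphi^*=1$ and with $\varphi^*=0$. ∎

**Proof of Lemma 6.**

By Lemma 2(1), $M$ has a constant upper bound $M_0$ for settings in $\mathcal K$, $q\ge\exp(-L_0)/2$ and $\eta\in[0,1/2]$. By the same lemma, there is an $L\ge L_0$ such that $M\ge M_0+1$ whenever $\max\{\mu,\lambda\}>L$.

Fix $B$, and let $A\in\mathcal K$ satisfy $\|\psi_A-\psi_B\|\le4\delta$. The constants below depend on $B$, $\mathcal K$ and $k$, but not on $A$.

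*The mutation rate.* The race $(5k,0)$ has $\psi=p+O(n^{-5k})$. So $p_A-p_B=O(\delta)$ and $c_A-c_B=O(n\delta)$. For each race type, the values of $p,q,\rho,\alpha,\eta$ for $A$ and $B$ then agree up to factors $1+O(n\delta)$.

*The values of $M$ and $R$.* Put

$$\epsilon_n=n^{2L^2+1-k/2}\le n^{-2L^2-1}.$$

For the race $(3k+j,\kappa)$ we have $\delta/(p\alpha)=O(\epsilon_n)$. So the values of $M+\eta\rho^{-\kappa}R$ for $A$ and $B$ differ by $O(\epsilon_n)$. By Lemma 2(1), $M$ and $R$ are Lipschitz in $(q,\eta)$ on the relevant range. We may therefore evaluate both expressions at the values $q,\rho,\eta_j$ belonging to $B$, at a cost of $O(n^2\delta)$. Comparing $\kappa=0$ with $\kappa=1$ gives

$$M_A(q,\eta_j)-M_B(q,\eta_j)=O(\epsilon_n),\qquad R_A(q,\eta_j)-R_B(q,\eta_j)=O(\epsilon_n)\tag{8}$$

for $0\le j\le2L^2$. For large $n$, the choice of $L$ forces $\mu_B,\lambda_B\le L$.

*Extrapolation.* By Lemma 2(1), each difference in (8) is a polynomial of degree at most $2L^2$ in $\eta$, divided by a denominator that lies between a positive constant and $1$ on $[0,1/2]$. The $2L^2+1$ nodes $\eta_j$ converge to the distinct numbers $2^{-3k-j}$. Lagrange interpolation shows that (8) also holds at $\eta=1/2$.

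*The population sizes.* By (2),

$$H(\mu_A,\lambda_A,q)-H(\mu_B,\lambda_B,q)=O(\epsilon_n).$$

Suppose that $(\mu_A,\lambda_A)\ne(\mu_B,\lambda_B)$. By Lemma 2, the left side is one of finitely many non-zero rational functions of $q$, with numerator of degree at most $2L^2$. So it vanishes to order at most $2L^2$ at $\exp(-c_B)$. Also

$$q-\exp(-c_B)=-(1+o(1))\,\frac{c_B^2\exp(-c_B)}{2n}.$$

The left side therefore has absolute value $\Omega(n^{-2L^2})$, a contradiction for large $n$. So the sizes agree.

*The crossover probability.* If $\mu=1$, then $\chi_A=\chi_B=0$. Otherwise, the chain (1) at $\eta=1/2$ does not depend on $\chi$. So $R=\chi R_0$ there, with the same $R_0\ge2(\mu-1)/\mu^2$ for both settings. Hence $\chi_A-\chi_B=O(\epsilon_n)$, and the distance between $A$ and $B$ is $o(1/n)$. ∎

**Proof of Theorem 3.**

Statement 2 clearly implies statement 1.

*Statement 1 implies statement 3.* For fixed $n,\mu,\lambda$ and $0<c<n$, the GA is a finite absorbing Markov chain whose transition probabilities are continuous in $(\chi,c)$. So $E_n$ is continuous there. The set $S$ is the union over $j$ of the closed sets

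$$\{A:\ c\le j,\ E_n(A)\le n^j\text{ for all }n>j\}.$$

Its complement is obtained in the same way from the condition $E_n(A)\ge2^{n/j}$.

*Statement 3 implies statement 2.* Since $\varphi^*$ can be chosen freely in Theorem 1, we may assume that $S$ lies in a box $\mathcal K$, with $L_0$ a power of two. It suffices to find a test that every member of $S$ matches and every other setting misses. Take $a=0$, a large $k$ and the race types of Lemma 6.

Write $S=\bigcup_jF_j$ and $\mathcal A\setminus S=\bigcup_jG_j$ with increasing closed sets. Put

$$S_n=\bigcup_j\{A\in F_j:\ \mathrm{dist}(A,G_j)>n^{-1/5}\}.$$

Every $A\in S$ lies in $S_n$ for large $n$.

Every $B\notin S$ has distance at least $n^{-1/5}$ from $S_n$ for large $n$. Indeed, let $B\in G_{j_0}$. The parts of $S_n$ with $j\ge j_0$ are this far from $B$ by definition. The other parts lie in the closed set $F_{j_0}$, which does not contain $B$.

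Divide $\mathcal K$ into $O(\sqrt n)$ dyadic squares of side $\Theta(n^{-1/4})$ in the coordinates $(\chi,c)$, using intervals when $\mu=1$. Refine them by a dyadic grid of mesh $\Theta(\delta/n)$. This grid has $O(n^2/\delta^2)\le N$ points, which we index by their binary coordinates. The target of a grid point is its signature, rounded to within $\delta/2$, if the point lies in a square that meets $S_n$. Otherwise the target is absent.

A table of the squares needs a circuit of size $O(\sqrt n\log n)$. Evaluating (3) to the required precision needs $O(\log n)$ arithmetic operations on numbers of $O(\log n)$ bits. So the targets are computed by a circuit of size $o(n)$.

Let $A\in S$. For large $n$, its square meets $S_n$. By Lemma 2(1), the signature is $O(1)$-Lipschitz in $(\chi,c)$ on $\mathcal K$. So $\psi_A$ is within $\delta$ of the target of a nearest grid point in that square, and $A$ matches the test.

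Let $B\notin S$, and suppose that $\psi_B$ is within $3\delta$ of a target. Then it is within $4\delta$ of the signature of the corresponding grid point. For large $n$, Lemma 6 gives $\mathrm{dist}(B,S_n)=O(n^{-1/4})$, contradicting the bound $n^{-1/5}$. So $B$ misses the test.

Theorem 1 now gives the required quadratic problem, together with the claim about random initial populations. ∎
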